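\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zt}{\mathbb{Z}_{(2)}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sSAT}{\textbf{\#SAT}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\PM}{PerfMatch}

\title{Pricing Permanent Gadgets with Matchgate Congruences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard reductions from \sSAT{} to the permanent multiply the number of solutions by an even constant for each clause. We ask which constants integer gadgets can achieve, and answer this by classifying the tensors that count perfect matchings in integer-weighted graphs, both bipartite and general. An integer tensor with an odd entry arises in this way if and only if it satisfies the evident condition on its support and a family of quadratic congruences modulo powers of two. The remaining tensors reduce to this case by adding at most $4v$ wires, where $2^v$ is the largest power of two dividing all entries. It follows that, in the reduction scheme of Ben-Dor and Halevi, a clause of width $k$ has a gadget with factor $c$ exactly when $2^{\lfloor k/2\rfloor}$ divides $c$. Clauses can also share factors: for clauses of widths two and three with $L$ literals in total, the least factor of a joint gadget is exactly $2^{\lceil L/3\rceil}$. Outside this scheme, we show that a 3-CNF formula with $m$ clauses can be reduced in polynomial time with a factor of at most $2^{\delta m}$, for any fixed $\delta>0$.
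\end{abstract}

Many counting reductions work by replacing each tensor of a network with a small weighted graph whose perfect matchings reproduce it. Such a graph is called a matchgate, and in the ZW-calculus~\cite{Had} it is a diagram of W-spiders. Over the complex numbers, the expressive power of matchgates is well understood. The planar ones~\cite{Val08} give exactly the tensors satisfying the \emph{matchgate identities}~\cite{CG}, and they have a complete graphical calculus~\cite{CMPV}. Without planarity only a parity condition remains, by a construction of Curticapean that uses the edge weight $\frac12$~\cite[Lemma~17]{Cur}.

When the weights must be integers, a stray factor appears in the reduction. In Valiant's original proof it is a power of four~\cite{Val79}. Ben-Dor and Halevi~\cite{BDH} map a 3-CNF formula $\phi$ with $m$ clauses and $\#\phi$ solutions to a matrix with permanent $12^m\cdot\#\phi$. Dell \emph{et al.}~\cite{DHMTW} obtain the factor $(-2)^{L/2}$ for a formula with $L$ literals in which each variable occurs equally often with each sign. Laakkonen, Meichanetzidis and van de Wetering~\cite[Appendices~C and~D]{LMW} meet such a factor twice: they lose a power of two when rewriting Z-spiders into W-spiders, and they lose $4^m$ when reducing monotone \textbf{\#2SAT} to the permanent. They remark that a factor of one would be preferable, and recall Valiant's observation that an odd factor would imply $\textbf{P}=\oplus\textbf{P}$. That argument does not distinguish between $2$, $4$ and $12$, and it does not say whether every clause needs its own factor of two.

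In this work, we ask which tensors have integer matchgates, and by how much the others must be scaled. The answer is governed by conditions that we call the \emph{matchgate congruences}. Writing a tensor as a function of sets of wires, and $\oplus$ for symmetric difference, they state that for all $A$ and all $T$ of even size,
\begin{equation}\label{eq:intro}
  \sum_{S\subseteq T} f(A\oplus S)\,f(A\oplus T\oplus S)\equiv 0 \pmod{2^{|T|/2}}.
\end{equation}
Their necessity follows by switching alternating paths. This argument is familiar from approximate counting~\cite{JS}, where McQuillan formalised it as \emph{windability}~\cite{McQ}. We prove that the congruences are also sufficient, for tensors that have an odd entry and the correct support, and we reduce all other tensors to this case. We know of no earlier characterisation over the integers.

The characterisation lets us compute optimal constants without any complexity assumption. The $12$ of~\cite{BDH} can be replaced by $2$, and the resulting $2^m$ cannot be lowered even by building one gadget for all clauses together. The $4$ of~\cite{LMW} can also be replaced by $2$, but here a joint gadget does better: three clauses of width two can share two factors of two, and the optimum for $m$ of them is exactly $2^{\lceil 2m/3\rceil}$.

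Section~\ref{sec:prelim} sets up matchgates and clause gadgets. Section~\ref{sec:real} proves the characterisation, and Section~\ref{sec:red} applies it to reductions. Section~\ref{sec:conc} lists what remains open, and Appendix~\ref{app:matrix} gives an explicit optimal gadget.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tensors as polynomials}

Throughout, $K$ is either $\Z$ or the ring $\Zt$ of fractions with odd denominator. We write $\nu$ for the 2-adic valuation, and call $c\in K$ \emph{odd} if $\nu(c)=0$ and \emph{even} otherwise. A \emph{tensor} on a finite set $B$ of wires is a function $f$ from the subsets of $B$ to $K$. We identify it with the polynomial
\[
  f=\sum_{S\subseteq B}f(S)\,x^S\ \in\ K[x_i: i\in B]/(x_i^2:i\in B),\qquad x^S=\prod_{i\in S}x_i,
\]
and we often name a wire by its variable. The least valuation of an entry is denoted by $\nu(f)$. For $R\subseteq B$, the \emph{coefficient} $[x^R]f$ is the tensor $S\mapsto f(S\cup R)$ on $B\setminus R$. For $A\subseteq B$, the \emph{flip} $f^A$ is the tensor $S\mapsto f(S\oplus A)$. We write $f\otimes g$ for the product of tensors on disjoint sets of wires.

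To treat bipartite and general graphs together, we give every wire and vertex a \emph{charge} $\pm1$. The charge of a set is the sum of the charges of its elements. This sum is taken in $\Z$ in the \emph{bipartite setting}, and in $\Z/2$ in the \emph{general setting}. A set is \emph{neutral} if its charge is zero, so a neutral set is a disjoint union of neutral pairs. A tensor is \emph{homogeneous} if all sets in its support have the same charge, which we then call the charge of the tensor. In the general setting this is the usual parity condition. Flipping a wire reverses its charge, so flips preserve homogeneity. Everything before Section~\ref{sec:red} holds in both settings unless we say otherwise.

\subsection{Matchgates and the ZW-calculus}

For a weighted graph $G$, let $\PM(G)$ be the sum, over its perfect matchings, of the product of the edge weights. The graph with no vertices has value $1$.

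\begin{definition}
A \emph{matchgate} over $K$ is a graph $G$, not necessarily simple or planar, whose edges $e$ are neutral pairs of distinct vertices with weights $w_e\in K$. Its vertices are divided into a boundary $B$ and an interior $I$. Its \emph{signature} is the tensor $f(S)=\PM(G[S\cup I])$ on $B$, or equivalently
\begin{equation}\label{eq:sig}
  f=[x^I]\prod_e(1+w_ex^e).
\end{equation}
A tensor is \emph{realisable} over $K$ if it is the signature of a matchgate over $K$.
\end{definition}

In the conventions of~\cite[Appendix~C]{LMW}, a W-spider is a vertex and a two-legged Z-spider is an edge of weight $-1$. Parallel edges then supply all integer weights. In the general setting, the tensors realisable over $\Z$ are therefore those of the ZW-diagrams built from these two generators, with wires allowed to cross.

\begin{lemma}\label{lem:closure}
Tensors realisable over $K$ are homogeneous. They are closed under products (when shared wires have equal charges), coefficients, multiplication by $c\in K$, substitutions $x_i\mapsto cx_i$, flips, and contraction of a neutral pair of wires.
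\end{lemma}

\begin{proof}
If $f(S)\neq0$ then $S\cup I$ is neutral, which gives homogeneity. By~\eqref{eq:sig}, a product is realised by gluing along shared boundary vertices, and $[x^R]f$ by moving $R$ to the interior. An isolated interior edge of weight $c$ multiplies $f$ by $c$. Scaling the edges at $i$ performs the substitution. The flip of wire $i$ is $[x_i](1+x_ix')f$ for a new wire $x'$ of the opposite charge. The contraction $S\mapsto f(S)+f(S\cup\{i,j\})$ is $[x_ix_j](1+x_ix_j)f$.
\end{proof}

\subsection{Clause gadgets as matchgates}\label{sec:scheme}

We next describe the scheme shared by~\cite{BDH} and~\cite[Appendix~D]{LMW}. Let $[k]=\{1,\dots,k\}$, and let $M(U|V)$ be the matrix $M$ with rows $U$ and columns $V$ deleted.

\begin{definition}
Let $g$ be a nonzero integer function on the subsets of $[k]$, and let $c\neq0$ be an integer. A square integer matrix $M$ is a \emph{gadget for $g$ with factor $c$} if, for all $U,V\subseteq[k]$ of equal size,
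\[
  \per M(U|V)=\begin{cases}c\,g(U)&U=V,\\0&U\neq V.\end{cases}
\]
The indices in $[k]$ are its \emph{inputs}. A \emph{clause gadget} has $g(U)=1$ for $U\neq\emptyset$ and $g(\emptyset)=0$. A \emph{joint gadget} for clauses of widths $k_1,\dots,k_m$ has its inputs divided into blocks of these sizes, with $g(U)=1$ if $U$ meets every block and $g(U)=0$ otherwise.
\end{definition}

A direct sum of clause gadgets is a joint gadget, and the factors multiply. Any joint gadget for the clauses of $\phi$ gives a matrix with permanent $c\cdot\#\phi$, as follows. View $M$ as a weighted digraph whose inputs are the occurrences of literals. For each variable add a vertex and two directed cycles through it, with arcs of weight one. One cycle visits the positive occurrences and the other visits the negative ones, a cycle with nothing to visit being a loop. Fix the new arcs used by a cycle cover, and suppose they leave the inputs $U$ and enter the inputs $V$. The ways to complete the cover have total weight $\per M(U|V)$, so only $U=V$ contributes. In that case each variable uses exactly one of its two cycles, in full. This choice is an assignment, and it contributes $c$ if it satisfies $\phi$ and zero otherwise.

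Now view $M$ as a bipartite graph, with rows of charge $+1$ and columns of charge $-1$. Take the input rows $x_1,\dots,x_k$ and the input columns $y_1,\dots,y_k$ as the boundary. Then $g$ has a gadget with factor $c$ if and only if $cD_g$ is realisable over $\Z$ in the bipartite setting, where
\begin{equation}\label{eq:Dg}
  D_g=\sum_{U\subseteq[k]}g(U)\,x^{[k]\setminus U}y^{[k]\setminus U}.
\end{equation}
Note that a realisation of $cD_g$ has a neutral interior, so its matrix is square.

\section{Realising Tensors over the Integers}\label{sec:real}

\subsection{Tensors with an odd entry}

The matchgate identities determine a planar signature from one nonzero entry and the entries at distance two from it~\cite{CG}. The congruences below play a similar role. An odd entry, together with the entries at distance less than $2j$ from it, will determine those at distance $2j$ modulo $2^{j-1}$.

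\begin{definition}
Let $\sigma_f(A,T)$ be the sum in~\eqref{eq:intro}, which is the entry of $(f^A)^2$ at $T$. We say that $f$ satisfies the \emph{matchgate congruences at $A$} if $\nu(\sigma_f(A,T))\geq|T|/2$ for all $T\subseteq B$.
\end{definition}

For homogeneous $f$, the sum is zero whenever $|T|$ is odd.

\begin{lemma}\label{lem:nec}
A tensor realisable over $K$ satisfies the matchgate congruences at every $A$.
\end{lemma}

\begin{proof}
We use the path switching of~\cite{JS,McQ}. The number $\sigma_f(A,T)$ is the total weight of the ordered pairs of matchings such that both cover $I\cup(A\setminus T)$, exactly one covers each vertex of $T$, and neither covers any other vertex. The symmetric difference of such a pair consists of cycles and $|T|/2$ paths, whose endpoints are the vertices of $T$. Exchanging the two matchings along any subset of these paths gives another such pair, with the same weight and the same paths. The pairs therefore fall into classes of size $2^{|T|/2}$ on which the weight is constant.
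\end{proof}

For the converse we simulate hyperedges. The four-wire case below has, up to flips and a sign, the signature of the equality gadget in~\cite{DHMTW}, which derives from Bl\"aser and Dell~\cite{BD}.

\begin{lemma}\label{lem:hyper}
If $T$ is neutral with $|T|=2j\geq2$ and $c\in K$, then $1+2^{j-1}c\,x^T$ is realisable over $K$ with $O(j)$ vertices and edges.
\end{lemma}

\begin{proof}
For $j=1$ this is an edge. For $j=2$, let $T$ consist of $x_1,x_2$ of charge $+1$ and $y_1,y_2$ of charge $-1$, and put $q=(cx_1+x_2)(y_1+y_2)$. With new vertices $s,t$ of charges $-1,+1$ we have
\begin{align*}
  [st]\,(1+st)(1+cx_1s)(1+x_2s)(1+ty_1)(1+ty_2)&=1+q,\\
  (1-cx_1y_1)(1-cx_1y_2)(1-x_2y_1)(1-x_2y_2)&=1-q+2c\,x^T.
\end{align*}
Since $q^2=4c\,x^T$ and $qx^T=0$, the product of these tensors is $1-2c\,x^T$. Replacing $c$ by $-c$ gives the claim.

For $j>2$, split $T=T_1\sqcup T_2$ where $T_2$ has size three and charge $+1$. With new wires $z,z'$ of charges $+1,-1$,
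\[
  [zz']\,(1+zz')(1+2^{j-2}c\,x^{T_1}z)(1+2x^{T_2}z')=1+2^{j-1}c\,x^T,
\]
and the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $f$ be a homogeneous tensor over $K$ that satisfies the matchgate congruences at $\emptyset$, with $f(\emptyset)$ a unit of $K$. Then
\begin{equation}\label{eq:factor}
  f=f(\emptyset)\prod_{T}(1+w_Tx^T),\qquad w_T\in2^{|T|/2-1}K,
\end{equation}
where $T$ ranges over the nonempty neutral sets. In particular $f$ is realisable over $K$. Moreover, if $f(S)$ is even for every $S$ meeting a given set $R$, then $w_T$ is even for every $T$ meeting $R$.
\end{lemma}

\begin{proof}
We may assume $f(\emptyset)=1$. The tensors $g$ with $\nu(g(T))\geq|T|/2$ for all $T$ form a ring $\mathcal A$, and the hypothesis says that $f^2\in\mathcal A$. If $f\neq1$, take a smallest nonempty set $T$ in its support, which is neutral by homogeneity, and put $w_T=f(T)$. The entry of $f^2$ at $T$ is $2w_T$, so $w_T\in2^{|T|/2-1}K$. Hence
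\[
  (1-w_Tx^T)^2=1-2w_Tx^T\in\mathcal A,
\]
and $f'=(1-w_Tx^T)f$ satisfies the same hypotheses as $f$. We have $f=(1+w_Tx^T)f'$ and $f'(T)=0$, and the only other entries that have changed are at proper supersets of $T$. Repeating this step therefore treats each $T$ at most once and ends at $1$. This proves~\eqref{eq:factor}, and realisability follows from Lemmas~\ref{lem:closure} and~\ref{lem:hyper}. For the last claim, if $f$ modulo $2$ involves no variable of $R$, then the same is true of $1-w_Tx^T$ and hence of $f'$.
\end{proof}

Over $\Z$, this lemma needs an entry equal to $\pm1$. We produce one with a version of the Euclidean algorithm. Call a flip, or a multiplication by $1+cx^P$ with $P$ a neutral pair and $c\in\Z$, a \emph{move}. Every move is undone by another. Hence moves preserve homogeneity, the greatest common divisor of the entries, and whether or not a tensor is realisable over $K$.

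\begin{lemma}\label{lem:euclid}
Every nonzero homogeneous integer tensor can be taken by moves to a tensor $h$ in which $h(\emptyset)$ divides every entry.
\end{lemma}

\begin{proof}
Let $d$ be a nonzero entry of least absolute value among all tensors reachable by moves. Using a flip, some reachable $h$ has $h(\emptyset)=d$. We show by induction on $|T|$ that $d\mid h(T)$ for \emph{every} such $h$. Only nonempty neutral $T$ need be considered.

If $|T|=2$, multiplication by $1+cx^T$ replaces $h(T)$ by $h(T)+cd$. The minimality of $|d|$ then forces $d\mid h(T)$.

If $|T|>2$, choose a neutral pair $P\subset T$ and put $h'=(1-\frac{h(P)}{d}x^P)h$. Then $h'(\emptyset)=d$ and $h'(P)=0$. Also $h'(T)\equiv h(T)\pmod d$, since $d\mid h(T\setminus P)$. Now flip $P$, multiply by $1+x^P$, and flip $P$ back. The result $h''$ satisfies $h''(S)=h'(S)+h'(S\cup P)$ whenever $S\cap P=\emptyset$. Thus
\[
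  h''(\emptyset)=d,\qquad h'(T)=h''(T\setminus P)-h'(T\setminus P).
\]
By induction $d$ divides both terms on the right, so it divides $h'(T)$ and $h(T)$.
\end{proof}

\begin{theorem}\label{thm:odd}
For a homogeneous integer tensor $f$ with an odd entry $f(A)$, the following are equivalent:
\begin{enumerate}
  \item $f$ is realisable over $\Z$.
  \item $f$ satisfies the matchgate congruences at every set.
  \item $f$ satisfies the matchgate congruences at $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nec}, it remains to derive the first statement from the third. Lemma~\ref{lem:factor} applied to $f^A$ shows that $f$ is realisable over $\Zt$. By Lemma~\ref{lem:euclid}, moves take $f$ to $dh$, where $h$ is an integer tensor with $h(\emptyset)=1$. The integer $d$ divides $f(A)$ and so is odd. Hence $h$ is realisable over $\Zt$, and it satisfies the congruences by Lemma~\ref{lem:nec}. Now Lemma~\ref{lem:factor} with $K=\Z$ realises $h$ over $\Z$. Multiplying by $d$ and undoing the moves realises $f$.
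\end{proof}

The same congruences describe the residues of matching counts in ordinary graphs.

\begin{corollary}
Let $n\geq2$, and let $f$ be a homogeneous integer tensor with $f(A)$ odd. Some simple unweighted matchgate has signature congruent to $f$ modulo $n$ if and only if $\gcd(n,2^{|T|/2-1})$ divides $\frac12\sigma_f(A,T)$ for all nonempty $T$ of even size.
\end{corollary}

\begin{proof}
Pairing the terms for $S$ and $T\setminus S$ shows that $\frac12\sigma_f(A,T)$ equals $f(A)f(A\oplus T)$ plus an integer polynomial in entries closer to $A$. Necessity then follows from Lemma~\ref{lem:nec}. Conversely, go through the nonempty $T$ for which $A\oplus T$ has the charge of $f$, in order of size. Since $f(A)$ is odd, the hypothesis lets us add a multiple of $n$ to $f(A\oplus T)$ so that the congruence for $T$ holds. The sums for the other nonempty $T$ vanish, so Theorem~\ref{thm:odd} realises the resulting tensor. Finally, replace each edge of weight $w$ by $(w\bmod n)$ parallel paths of length three.
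\end{proof}

\subsection{Arbitrary tensors}

When all entries are even the congruences are no longer sufficient, as Corollary~\ref{cor:insuff} will show. However, a matchgate of any size can be brought under Theorem~\ref{thm:odd} by exposing a few of its interior vertices. The same argument gives a degree bound that we use in Section~\ref{sec:joint}.

\begin{lemma}\label{lem:normal}
Let $f\neq0$ be a tensor on $B$ that is realisable over $\Zt$, and let $v=\nu(f)$.
\begin{enumerate}
  \item We have $f=[x^R]F$, where $|R|\leq4v$ and $F$ is realisable over $\Zt$ and has an odd entry.
  \item There are $A\subseteq B$ and a product $E=\prod_{\{i,j\}\subseteq B}(1+w_{ij}x_ix_j)$ over $\F_2$ such that $E\cdot(2^{-v}f^A\bmod2)$ has degree at most $3v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ realise $f$, with interior $I$. Among the vertex sets $J$ for which $\PM(G[J])$ is odd, choose one with $|J\cap I|$ as large as possible. Such sets exist, since the empty set qualifies. Put $A=J\cap B$ and $R=I\setminus J$, and let $F$ be the signature obtained by moving $R$ to the boundary. Then $f=[x^R]F$, and $F^A(\emptyset)=\PM(G[J])$ is odd. By the choice of $J$, the entry $F^A(S)$ is even whenever $S$ meets $R$.

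Factorising $F^A$ by Lemmas~\ref{lem:nec} and~\ref{lem:factor} gives $f^A=F^A(\emptyset)\,E'P$, where
\[
  E'=\prod_{T\subseteq B}(1+w_Tx^T),\qquad P=[x^R]\prod_{T\cap R\neq\emptyset}(1+w_Tx^T).
\]
Every $T$ meeting $R$ has $\nu(w_T)\geq\max(1,|T|/2-1)$. As $|T|$ is even, this implies
\[
  |T\cap R|\leq|T|\leq4\nu(w_T),\qquad|T\cap B|\leq|T|-1\leq3\nu(w_T).
\]
Each term of the entry $P(S)$ is a product of weights $w_T$ whose sets partition $S\cup R$. Hence
\begin{equation}\label{eq:P}
  \nu(P(S))\geq\max\bigl(|R|/4,\ |S|/3\bigr).
\end{equation}
The tensor $E'$ has the inverse $\prod_{T\subseteq B}(1-w_Tx^T)$ over $\Zt$, so $\nu(P)=v$. Thus~\eqref{eq:P} gives $|R|\leq4v$, and it shows that $2^{-v}P$ has degree at most $3v$ modulo $2$. Modulo $2$, only the factors with $|T|=2$ survive in the inverse of $E'$, and we take their product as $E$.
\end{proof}

Curticapean's universality result~\cite[Lemma~17]{Cur} implies that a large enough power of two makes any tensor with the parity condition realisable in the general setting. The next lemma bounds that power by the degree alone, regardless of the number of wires or monomials.

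\begin{lemma}\label{lem:degree}
Let $f$ be a homogeneous integer tensor of charge $0$ or $\pm1$ and degree at most $d$. Then $2^{\lfloor d/2\rfloor}f$ is realisable over $\Z$, and a matchgate can be found in polynomial time from the list of terms of $f$.
\end{lemma}

\begin{proof}
If the charge is zero, let $R$ be a neutral pair of new wires. Otherwise let $R$ be one new wire of the opposite charge. Since $(x^R)^2=0$,
\[
  2^{\lfloor d/2\rfloor}f=[x^R]\prod_{S:\,f(S)\neq0}\bigl(1+2^{\lfloor d/2\rfloor}f(S)\,x^{S\cup R}\bigr).
\]
Each $S\cup R$ is neutral with $|S\cup R|/2-1=\lfloor|S|/2\rfloor$, so Lemma~\ref{lem:hyper} realises every factor.
\end{proof}

\begin{theorem}\label{thm:all}
Let $f$ be a nonzero homogeneous integer tensor on $B$.
\begin{enumerate}
  \item The following are equivalent: (a) $f$ is realisable over $\Z$; (b) $f$ is realisable over $\Zt$; (c) $f=[x^R]F$, where $|R|\leq4\nu(f)$ and $F$ is a homogeneous integer tensor that has an odd entry and satisfies the matchgate congruences.
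  \item Realisability over $\Z$ is decidable from $f$.
  \item There is an integer $0\leq p(f)\leq|B|/2$ such that, for $c\in\Z$, the tensor $cf$ is realisable over $\Z$ if and only if $2^{p(f)}$ divides $c$.
\end{enumerate}
\end{theorem}

\begin{proof}\hfill
\begin{enumerate}
  \item Clearly (a) implies (b), and (c) implies (a) by Theorem~\ref{thm:odd}. Assume (b) and take $F$ from Lemma~\ref{lem:normal}. It satisfies the congruences by Lemma~\ref{lem:nec}. Replace each non-integer entry of $F$ by an integer congruent to it modulo $2^{|B|+|R|+1}$. This preserves the congruences, homogeneity and the presence of an odd entry. It leaves $[x^R]F=f$ unchanged, so (c) holds.
  \item In (c) there are finitely many choices for $|R|$ and the charges on $R$, and the entries of $F$ not prescribed by $f$ matter only modulo $2^{|B|+|R|+1}$.
  \item Flipping a set in the support makes the charge zero, so $2^{\lfloor|B|/2\rfloor}f$ is realisable by Lemma~\ref{lem:degree}. Let $p(f)\geq0$ be the least exponent that works. All multiples of $2^{p(f)}$ then work. Conversely, if $cf$ is realisable with $c\neq0$, then $2^{\nu(c)}f$ is realisable over $\Zt$, and hence over $\Z$ by part~1. Thus $\nu(c)\geq p(f)$.\qedhere
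\end{enumerate}
\end{proof}

We call $p(f)$ the \emph{price} of $f$. It is unchanged by moves and by substitutions $x_i\mapsto-x_i$, and it satisfies $p(f\otimes g)\leq p(f)+p(g)$. Part~3 already shows that an odd prime, such as the $3$ in the factor $12$ of~\cite{BDH}, can be removed from the factor of any gadget.

\section{Reductions to the Permanent}\label{sec:red}

We now compute the prices that occur in reductions from \sSAT{}. Table~\ref{tbl} compares the results with earlier factors. We prove the upper bounds in the bipartite setting and the lower bounds in the general setting, so all of them hold in both.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l|c}
\emph{Result}&\emph{Object}&\emph{Earlier factor}&\emph{New factor}&\emph{Optimal}\\
\midrule
Theorem~\ref{thm:single}&One clause of width $k$&$4$ ($k=2$), $12$ ($k=3$)&$2^{\lfloor k/2\rfloor}$&$\checkmark$\\
Theorem~\ref{thm:joint}&$m$ clauses of width 2&$4^m$ \cite{LMW}&$2^{\lceil2m/3\rceil}$&$\checkmark$\\
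Theorem~\ref{thm:joint}&$m$ clauses of width 3&$12^m$ \cite{BDH}&$2^m$&$\checkmark$\\
Theorem~\ref{thm:delta}&A whole 3-CNF formula&$(-2)^{3m/2}$ \cite{DHMTW}$^\dagger$&$\leq2^{\delta m}$&\\
\end{tabular}
\caption{Factors in reductions to the integer permanent. A checkmark means that no gadget in the sense of Section~\ref{sec:scheme}, of any size, has a factor of smaller absolute value. The last row allows any encoding, and $\delta>0$ is an arbitrary constant. The dagger marks a factor for formulae preprocessed so that each variable occurs equally often with each sign.}
\label{tbl}
\end{table}

\subsection{Spiders and single clauses}

In~\cite{LMW}, the powers of two lost on Z-spiders and on clauses come from separate constructions. They turn out to have the same cause. Let
\[
  Z_k=1+x^{[k]}y^{[k]}
\]
be the Z-spider with $2k$ legs, where each $x_i$ has charge $+1$ and each $y_i$ has charge $-1$.

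\begin{lemma}\label{lem:spider}
Let $g$ be the function of a joint gadget for clauses of widths $k_1,\dots,k_m$, and let $L=\sum_jk_j$. Then
\[
  p(D_g)=p(Z_{k_1}\otimes\dots\otimes Z_{k_m})\geq(L-m)/2.
\]
\end{lemma}

\begin{proof}
For one clause of width $k$, equation~\eqref{eq:Dg} gives
\begin{equation}\label{eq:clause}
  D_g=\prod_{i=1}^k(1+x_iy_i)-x^{[k]}y^{[k]}=\bigl(1-x^{[k]}y^{[k]}\bigr)\prod_{i=1}^k(1+x_iy_i).
\end{equation}
This is obtained from $Z_k$ by the substitution $x_1\mapsto-x_1$ followed by $k$ moves. Applying this to each block proves the equality. For $f=cZ_{k_1}\otimes\dots\otimes Z_{k_m}$, the entry of $f^2$ at the set of all $2L$ wires is $2^mc^2$. If $f$ is realisable, Lemma~\ref{lem:nec} gives $m+2\nu(c)\geq L$.
\end{proof}

\begin{theorem}\label{thm:single}
For every $k\geq1$:
\begin{enumerate}
  \item Every nonzero integer function $g$ on the subsets of $[k]$ has a gadget with factor $2^{\lfloor k/2\rfloor}$.
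  \item The spider $Z_k$ has price $\lfloor k/2\rfloor$.
  \item A clause of width $k$ has a gadget with factor $c$ if and only if $2^{\lfloor k/2\rfloor}$ divides $c$.
\end{enumerate}
\end{theorem}

\begin{proof}\hfill
\begin{enumerate}
  \item Flip $x_i$ for $i\leq\lceil k/2\rceil$, and flip $y_i$ for the other $i$. Each monomial of $D_g$ now contains exactly one of the two wires of each input. These two wires have the same charge, namely $-1$ for $i\leq\lceil k/2\rceil$ and $+1$ otherwise. The flipped tensor thus has degree $k$ and charge $0$ or $-1$, and Lemma~\ref{lem:degree} applies.
  \item The tensor $Z_k$ has the form $D_g$, so part~1 gives the upper bound. Lemma~\ref{lem:spider} gives $p(Z_k)\geq\lceil(k-1)/2\rceil=\lfloor k/2\rfloor$.
  \item Combine part~2 with Lemma~\ref{lem:spider} and Theorem~\ref{thm:all}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Sharing factors between clauses}\label{sec:joint}

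The reductions of~\cite{BDH,LMW} use a separate gadget for each clause. For even $k$, however, Theorem~\ref{thm:single} exceeds the bound of Lemma~\ref{lem:spider} by one half per clause. We show that $k$ clauses can pool this surplus to obtain one more clause at no cost.

\begin{lemma}\label{lem:share}
For even $k\geq2$, we have $p(Z_k^{\otimes(k+1)})\leq k^2/2$.
\end{lemma}

\begin{proof}
Apply the flips from the proof of Theorem~\ref{thm:single} to each copy of $Z_k$, obtaining $Q_0,\dots,Q_k$. Each $Q_j$ is a sum of two disjoint neutral monomials of degree $k$. Write $Q_0=a_1\cdots a_k+b_1\cdots b_k$, where $a_j$ and $b_j$ are the two wires of its $j$th input and so have the same charge. Let $z_j$ be a new wire of the opposite charge. For $1\leq j\leq k$, with $z_{k+1}=z_1$ and $b_{k+1}=b_1$, put
\[
  X_j=2^{k/2}\,Q_j\,(z_ja_j+z_{j+1}b_{j+1}).
\]
The tensor $1+X_j$ is homogeneous, and its square is $1+2X_j+X_j^2$. The nonzero entries of $2X_j$ equal $2^{k/2+1}$ and lie at sets of size $k+2$. The only nonzero entry of $X_j^2$ equals $2^k\cdot2\cdot2=2^{k+2}$ and lies at a set of size $2k+4$. The congruences at $\emptyset$ therefore hold, and $1+X_j$ is realisable by Theorem~\ref{thm:odd}.

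To obtain $z_1\cdots z_k$ from $\prod_j(1+X_j)$, each of the $k$ factors must supply a different $z$. Either the $j$th factor supplies $z_j$ for all $j$, or it supplies $z_{j+1}$ for all $j$. Hence
\[
  [z_1\cdots z_k]\prod_{j=1}^k(1+X_j)=2^{k^2/2}\,Q_0Q_1\cdots Q_k.\qedhere
\]
\end{proof}

For $k=2$ this costs $2/3$ per clause, whereas the congruences only demand $1/2$. We close the gap using the degree bound of Lemma~\ref{lem:normal}. The proof borrows the description of a pure spinor by its annihilating operators~\cite{Che}, but needs no result from that theory.

\begin{lemma}\label{lem:third}
If $k_1,\dots,k_m\geq2$ and $L=\sum_jk_j$, then $p(Z_{k_1}\otimes\dots\otimes Z_{k_m})\geq L/3$.
\end{lemma}

\begin{proof}
Suppose that $2^vZ_{k_1}\otimes\dots\otimes Z_{k_m}$ is realisable, and work over $\F_2$. Lemma~\ref{lem:normal} gives a product $E=\prod(1+w_{ij}x_ix_j)$ with $\deg(Eh)\leq3v$, where $h$ is a flip of the product of the spiders. Thus
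\[
  h=\prod_{j=1}^m\bigl(x^{U_j}+x^{V_j}\bigr),
\]
where $U_j$ and $V_j$ partition the $2k_j$ wires of the $j$th spider.

\emph{Operators that annihilate $h$.} Let $x_i$ act by multiplication, and let $\partial_i$ send $x^S$ to $x^{S\setminus\{i\}}$ if $i\in S$ and to zero otherwise. In characteristic two $\partial_i$ is a derivation, and these $4L$ operators commute except that $\partial_ix_i+x_i\partial_i=1$. We have $E^2=1$ and $\partial_i(E)=\sum_{j\neq i}w_{ij}x_jE$, so as operators
\[
  E\,\partial_i\,E=\partial_i+\sum_{j\neq i}w_{ij}x_j.
\]
These span a space $\mathcal L$ of dimension $2L$ whose elements commute. Since $\deg(Eh)\leq3v$, any product of more than $3v$ elements of $\mathcal L$ sends $h$ to zero.

\emph{Leading terms.} Choose real numbers $\omega_i$ such that $\sum_{i\in U_j}\omega_i=\sum_{i\in V_j}\omega_i$ for every $j$, and such that the $4L$ numbers $\pm\omega_i$ are distinct. This is possible because every nonzero linear combination of the required equations involves at least four coordinates, while each of the finitely many forbidden equations involves at most two. Give $x^S$ the weight $\sum_{i\in S}\omega_i$. Then all monomials of $h$ have the same weight, and the operators $x_i$ and $\partial_i$ have weights $\omega_i$ and $-\omega_i$.

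By Gaussian elimination, $\mathcal L$ has a basis whose terms of highest weight are distinct. Suppose that $x_i$ and $\partial_i$ were the leading terms of basis elements $\ell$ and $\ell'$. Only pairs of terms with total weight zero can contribute to $\ell\ell'+\ell'\ell$. The leading pair contributes $1$ and all other pairs have negative total weight, which contradicts commutativity. As there are $2L$ basis elements, exactly one operator $\gamma_i\in\{x_i,\partial_i\}$ is a leading term for each wire $i$. Let $\ell_i$ be the corresponding basis element.

\emph{A long product that does not annihilate $h$.} Let $Y=\{i:\gamma_i=x_i\}$. The support of $h$ is closed under complements, so it contains a set $S$ for which $T=S\oplus Y$ has size at least $L$. The operator $\gamma=\prod_{i\in T}\gamma_i$ sends $x^S$ to $x^Y$. It sends every other monomial $x^{S'}$ to $x^{S'\oplus T}$ or to zero, so $\gamma h\neq0$. All other terms in the expansion of $(\prod_{i\in T}\ell_i)h$ have strictly smaller weight than $\gamma h$, so this product is nonzero too. Therefore $L\leq|T|\leq3v$.
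\end{proof}

\begin{theorem}\label{thm:joint}
Consider $m$ clauses with $L$ literals in total.
\begin{enumerate}
  \item If every width is two or three, a joint gadget with factor $c$ exists if and only if $2^{\lceil L/3\rceil}$ divides $c$.
  \item If every width is odd, a joint gadget with factor $c$ exists if and only if $2^{(L-m)/2}$ divides $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:all} and Lemma~\ref{lem:spider}, it suffices to find the price of the product of spiders.
\begin{enumerate}
  \item Lemma~\ref{lem:third} gives the lower bound. Let there be $m_2$ clauses of width two and $m_3$ of width three. Group the former into triples, each of price at most $2$ by Lemma~\ref{lem:share}. Every other clause has price $1$ by Theorem~\ref{thm:single}. The total is
  \[
    2\lfloor m_2/3\rfloor+(m_2\bmod3)+m_3=\lceil2m_2/3\rceil+m_3=\lceil L/3\rceil.
  \]
  \item Separate gadgets from Theorem~\ref{thm:single} attain the bound of Lemma~\ref{lem:spider}.\qedhere
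\end{enumerate}
\end{proof}

The optimal gadget in part~1 is a direct sum of copies of three fixed matrices, and the matrix $(0)$ handles a unit clause with factor one. Section~\ref{sec:scheme} therefore turns any 3-CNF formula $\phi$ into a matrix of linear order with permanent $2^{\lceil L/3\rceil}\cdot\#\phi$, where $L$ counts the literals in non-unit clauses.

\begin{corollary}\label{cor:insuff}
The tensor $2Z_2\otimes Z_2$ is homogeneous and satisfies all matchgate congruences, but it is not realisable over $\Z$.
\end{corollary}

\begin{proof}
The square of any flip of $Z_2$ is a constant plus twice the product of its four variables. So the square of any flip of $2Z_2\otimes Z_2$ is supported on sets of sizes $0$, $4$ and $8$, with entries divisible by $4$, $8$ and $16$ respectively. On the other hand, $p(Z_2\otimes Z_2)\geq4/3$ by Lemma~\ref{lem:third}.
\end{proof}

\subsection{Other encodings}

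The lower bounds above concern gadgets with one input for each literal. A reduction can avoid them by packing many bits into one index. Curticapean and Xia~\cite{CX} already use a power of two that is independent of the size of the index set: they reduce the parity of the number of colourful copies of an $\ell$-edge graph to $3^\ell$ permanents modulo $2^{2\ell+1}$. Lemma~\ref{lem:degree} gives an exact identity with a single permanent.

\begin{lemma}\label{lem:network}
Consider a closed tensor network on a loopless multigraph, with an arbitrary finite index set on each edge and an explicitly listed integer tensor at each vertex $u$ of degree $d_u$. In polynomial time one can compute an integer matrix whose permanent is $2^t$ times the value of the network, where $t=\sum_u\lfloor d_u/2\rfloor$.
\end{lemma}

\begin{proof}
Orient the edges so that the in-degree and out-degree of each vertex differ by at most one. To do so, join the vertices of odd degree to an extra vertex and follow an Euler tour in each component. For each end $u$ of an edge $e$ and each index value $s$ of $e$, introduce a wire $x_{u,e,s}$, of charge $+1$ at the tail and $-1$ at the head. Replace the tensor $\Theta_u$ at a vertex $u$ with edges $e_1,\dots,e_d$ by
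\[
  f_u=\sum_{s_1,\dots,s_d}\Theta_u(s_1,\dots,s_d)\,x_{u,e_1,s_1}\cdots x_{u,e_d,s_d}.
\]
This has degree at most $d=d_u$ and charge $0$ or $\pm1$, so Lemma~\ref{lem:degree} realises $2^{\lfloor d_u/2\rfloor}f_u$ in the bipartite setting. Contracting the two wires of every pair $(e,s)$ forces the ends of each edge to choose the same value. The result is a bipartite graph $G$ with $\PM(G)$ as required, and we output its biadjacency matrix, or $(0)$ if its sides have different sizes.
\end{proof}

It remains to compress a formula into a network with few vertices. We use the routing idea behind Marx's lower bound for constraint satisfaction~\cite{Marx}. Bene\v{s} networks were used for this purpose by Curticapean \emph{et al.}~\cite{CDNW}. The fact that we need is the following~\cite{Ben,Wak}. Every permutation of $\{0,\dots,2^r-1\}$ can be written, in polynomial time, as a product of $2r-1$ layers, where each layer swaps some pairs of positions that differ only in one binary digit, fixed for that layer.

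\begin{theorem}\label{thm:delta}
For every fixed $\delta>0$, there is a polynomial-time algorithm that maps a 3-CNF formula $\phi$ with $m$ clauses to an integer matrix $M$ and an integer $0\leq t\leq\delta m$ such that $\per M=2^t\cdot\#\phi$.
\end{theorem}

\begin{proof}
Unused variables can be accounted for by scaling a row, so assume that every variable occurs and that $m\geq1$. Choose $N=2^r$ with $4m\leq N<8m$, and let $b$ be the least power of two with $b\geq\max(4,16r/\delta)$. If $b>N$ then $m$ is bounded in terms of $\delta$, and we output the $1\times1$ matrix $(\#\phi)$ with $t=0$.

Otherwise, encode an assignment by two strings of $N$ bits. Each holds one copy of the value of a variable for each of its occurrences, and is padded with zeros. In the first string, the copies of each variable are consecutive. In the second, the copies used by clause $j$ lie among positions $4j,\dots,4j+3$, for $0\leq j<m$. A permutation depending only on $\phi$ takes the first string to the second. Cut the strings into $N/b$ words of $b$ bits, and build a network of zero-one tensors whose edges carry words or single bits:
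\begin{enumerate}
  \item The first string is valid if certain bits are zero and certain adjacent bits are equal. A path of $N/b$ tensors checks this. Each has one edge for its word and passes its last bit to the next, so it has degree at most three.
  \item Each of the $2r-1$ layers of the permutation acts either within single words or within disjoint pairs of words. It is computed by $N/b$ tensors of degree two, or by $N/(2b)$ tensors of degree four.
  \item Each clause lies within one word of the second string, so tensors of degree one check the clauses.
\end{enumerate}
The edge labellings of nonzero weight correspond bijectively to the satisfying assignments, so the network has value $\#\phi$. Each tensor has at most $2^{4b}$ entries, which is polynomial in $m$ for fixed $\delta$. Lemma~\ref{lem:network} now gives $M$ with
\[
  t\leq\frac Nb+(2r-1)\frac Nb=\frac{2rN}{b}\leq\frac{\delta N}{8}<\delta m.\qedhere
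\]
\end{proof}

\section{Conclusion}\label{sec:conc}

We have classified the signatures of integer matchgates, in both bipartite and general graphs. For homogeneous tensors with an odd entry, switching alternating paths accounts for every obstruction. Every other realisable tensor is a coefficient of one of these, with a number of extra wires bounded in terms of its valuation. This determines all possible factors for Z-spiders of even arity, for single clauses of any width, and for joint gadgets whose clauses all have width two or three, or all have odd width.

Two quantitative questions remain. For a fixed even width $k\geq4$, Lemmas~\ref{lem:spider} and~\ref{lem:share} place the limiting price per clause between $(k-1)/2$ and $k^2/(2k+2)$. These differ by $1/(2k+2)$, and we do not know whether the upper bound is the truth, as it is for $k=2$. We also do not know whether Theorem~\ref{thm:delta} can be improved to $t=o(m)$. Reaching $t=o(m/\log m)$ would compute the parity of $\#\phi$ in time $2^{o(m)}$, because the permanent of an $n\times n$ matrix can be computed modulo $2^{t+1}$ in time $n^{O(t+1)}$~\cite{Val79}. Finally, it would be interesting to turn the factorisation~\eqref{eq:factor} into a complete set of rewriting rules for the integer W-fragment, as a non-planar counterpart to~\cite{CMPV}.

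\appendix

\section{A Clause Gadget with Factor Two}\label{app:matrix}

Ben-Dor and Halevi found their seven-vertex gadget with factor $12$ by computer~\cite{BDH}. The constructions above give a gadget of the same order with factor $2$ and entries in $\{-1,0,1\}$. Its inputs are the first three indices:
\[
\begin{array}{c|rrr|rrrr}
   &y_1&y_2&y_3&s&z&r&s'\\\hline
x_1&1&0&-1&1&-1&0&0\\
x_2&0&1&-1&1&-1&0&0\\
x_3&0&0&1&0&0&1&0\\\hline
t  &0&0&1&1&1&0&0\\
p_1&1&0&0&0&1&1&-1\\
p_2&0&1&0&0&-1&-1&1\\
t' &0&0&0&0&1&1&1
\end{array}
\]
To check this, note that rows $x_1,x_2,t$ and columns $y_3,z,s$ form the four-wire matchgate of Lemma~\ref{lem:hyper} with $c=1$. Rows $p_1,p_2,t'$ and columns $r,z,s'$ form the same matchgate with $c=-1$. The remaining edges are $p_1y_1$, $p_2y_2$, $x_3r$ and the three edges $x_iy_i$. Without the last three, the signature is
\[
  [zp_1p_2r]\,(1-2x_1x_2y_3z)(1+2p_1p_2rz)(1+p_1y_1)(1+p_2y_2)(1+x_3r)=2-2x^{[3]}y^{[3]}.
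\]
The edges $x_iy_i$ multiply this by $\prod_i(1+x_iy_i)$, which gives twice the clause tensor~\eqref{eq:clause}. If only the first two indices are used as inputs, the same matrix is a gadget with factor $2$ for a clause of width two.

\end{document}
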